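# The Error of OKRidge at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

OKRidge solves $k$-sparse ridge regression to optimality. Li, Wang and Liu (NeurIPS 2024) model it by a convex surrogate and state a finite limit for its normalized squared error (NSE) as the noise vanishes. We show that the hypothesis of their theorem is never satisfied, and that the NSE of the surrogate diverges. We replace the theorem with a finite-sample formula that holds at every noise level and sparsity, simultaneously for all regularization parameters.

We then analyze the nonconvex solution that OKRidge actually returns. With $n$ samples and $d$ features, we find its error for arbitrary sparse signals, noise levels and ridge parameters whenever $k=o(n)$ and $k\log(d/k)=O(n)$. In particular, the worst-case NSE of best subset selection is $2(e^R-1)$, where $R=\lim 2k\log(d/k)/n$. At linear sparsity we identify the low-noise NSE.

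## 1 Introduction

Sparse ridge regression is a standard tool in statistics, signal processing and system identification. We study it in the model

$$y=X\beta^*+\sigma\xi,\qquad \|\beta^*\|_0\le k, \tag{1}$$

where $\beta^*\in\mathbb R^d$ is fixed, and $X\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. The NSE of an estimate $\beta$ is $\|\beta-\beta^*\|^2/\sigma^2$.

OKRidge [2] is a branch-and-bound method. Run to completion, it returns the **exact solution**

$$\tilde\beta\in\arg\min\{\|y-X\beta\|^2+\lambda\|\beta\|^2:\ \|\beta\|_0\le k\}. \tag{2}$$

Li, Wang and Liu [1] analyze the convex **surrogate**

$$\hat\beta_\lambda\in\arg\min_\beta\ \|y-X\beta\|^2+\lambda\gamma(\beta),\qquad \gamma(\beta):=\mathrm{SumTop}_k(\beta\odot\beta), \tag{3}$$

where $\gamma(\beta)$ is the sum of the $k$ largest $\beta_j^2$. They fix $\lambda$ and $k/d$, let $n/d\to\delta\in(0,1)$, and put $D(a)=\mathbb E\,\mathrm{dist}^2(h,a\,\partial\gamma(\beta^*))$ for standard Gaussian $h$. Their main result, Theorem 5.2, assumes $D/n\to\bar D\in(0,1)$. It concludes that the NSE of (3) tends to $\bar D/(1-\bar D)$, evaluated at a suitable argument, when first $\sigma\to0$ and then $d\to\infty$.

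We correct this result and extend it as follows.

1. **The hypothesis is void.** One always has $D>n$, and the NSE of (3) diverges as $\sigma\to0$ for every nonzero signal (Proposition 4.1).
2. **The true error of the surrogate.** Three scalar equations determine $1+\mathrm{NSE}$ up to a relative error $C(\log n/n)^{1/4}$. The constant depends only on an upper bound $\delta<1$ for $n/d$. The bound holds for every $k$, $\sigma$ and $\beta^*$, and for all $\lambda>0$ at once (Theorem 5.3).
3. **The error of the exact solution.** If $k=o(n)$ and $k\log(d/k)=O(n)$, the error of (2) is given by an explicit one-dimensional minimization, for every $\beta^*$, $\sigma$ and $\lambda$ (Theorem 6.1). In the proportional regime of [1], its low-noise NSE is $k/(n-k)$ plus an explicit bias term (Theorem 6.2).

### 1.1 Outline

Section 2 discusses earlier results and Section 3 collects tools. Section 4 explains why the small-noise formula fails. Sections 5 and 6 treat the surrogate and the exact solution, and Section 7 concludes. Appendix A states the limitations, and Appendices B to E contain the longer proofs.

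## 2 Related work

### 2.1 Optimal Methods and Lower Bounds

Solvers for (2) prune their search with convex lower bounds. OKRidge [2] builds on the perspective, or Boolean, relaxation [3], whose penalty is the squared $k$-support norm [4]. The penalty in (3) is the square of the *dual* of that norm, so (3) is a different estimator. Recent papers study approximation guarantees and relaxation gaps for (2) [5, 6].

### 2.2 Normalized Squared Error of Convex Estimators

Small-noise formulas of the form $\bar D/(1-\bar D)$ for general convex penalties come from [7, 8]. General asymptotics at positive noise are in [9]. Finite-sample results are available for the Lasso [10, 11] and for convex constraints [12], and [13] considers non-Gaussian data.

For $k\asymp d$, $\lambda\asymp n$ and a fixed signal-to-noise ratio, a limit like that in Theorem 5.3 is what [9] leads one to expect. Our contribution there is a single bound that also covers $k=o(d)$, zero noise and the interpolation limit $\lambda/n\to0$. The setting of [1] lies in the last two limits. We follow the comparison scheme of [8, 10], and we solve the scalar equations by an $L^2$ variational problem as in [11].

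### 2.3 Error of Best Subset Selection

For $\lambda=0$, error bounds of order $\sigma^2k\log(d/k)/n$ are classical [14], and [15] gives sharp signal thresholds for support recovery. For binary signals and a binary decoder, [16, 17] establish an all-or-nothing transition. Theorem 6.1 gives exact constants for arbitrary amplitudes and includes the ridge term. To our knowledge, no such formula was available.

When $\beta^*=0$ and $\lambda=0$, the optimal value in our formula is the distortion attained by sparse regression codes [18]. We borrow their block construction, together with Frieze's use of concentration to boost a small probability [19]. The value $k/(n-k)$ is the familiar oracle noise sensitivity; see [20] for the Bayesian setting.

## 3 Preliminary

### 3.1 Basic Concepts

Fix a set $S$ of exactly $k$ indices containing the support of $\beta^*$, and write

$$s^2=\|\beta^*\|^2+\sigma^2,\qquad t=\lambda/n .$$

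The function $\sqrt\gamma$ is a norm. For every $q\ge0$,

$$\gamma(\beta)=\max_{u\in[0,1]^d,\ \sum u_j\le k}\sum_ju_j\beta_j^2\ \le\ kq^2+\sum_j(\beta_j^2-q^2)_+ . \tag{4}$$

In particular, $\max\{\|\beta_S\|^2,\frac kd\|\beta\|^2\}\le\gamma(\beta)\le\|\beta\|^2$.

We write $h\sim\mathcal N(0,I_d)$ and $\bar h=h/\sqrt n$. We freely use Gaussian concentration, the Gaussian Poincaré inequality and the standard limits for Wishart spectra.

### 3.2 The Convex Gaussian Min-max Theorem

**Theorem 3.1** ([21], [8]). *Let $G,g,g'$ have independent standard Gaussian entries. Let $W,U$ be compact and let $\psi$ be continuous. Define the primary (PO) and auxiliary (AO) values*

$$\Phi=\min_{w\in W}\max_{u\in U}\ u^\top Gw+\psi(w,u),\qquad \phi=\min_{w\in W}\max_{u\in U}\ \|w\|g^\top u+\|u\|g'^\top w+\psi(w,u).$$

*Then $\mathbb P(\Phi<a)\le2\mathbb P(\phi\le a)$ for all $a$. If $W,U$ are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>a)\le2\mathbb P(\phi\ge a)$.*

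## 4 The Surrogate at Vanishing Noise

**Proposition 4.1.** *Let $n<d$ and $\|\beta^*\|_0\le k$.*

*(a) For all $a>0$, $D(a)=d+4a^2\|\beta^*\|^2>n$.*

*(b) If $\beta^*\ne0$, then almost surely, for every choice of $\lambda=\lambda(\sigma)>0$,*

$$\liminf_{\sigma\to0}\|\hat\beta_\lambda-\beta^*\|\ \ge\ \|\beta^*\|-\|X^+X\beta^*\|\ >\ 0 .$$

*Proof.* (a) We have $\gamma\le\|\cdot\|^2$ with equality at $\beta^*$. Every subgradient of $\gamma$ at $\beta^*$ is therefore a subgradient of $\|\cdot\|^2$, so $\partial\gamma(\beta^*)=\{2\beta^*\}$.

(b) The vector $X^+y$ fits the data exactly. Hence $\|(\hat\beta_\lambda)_S\|^2\le\gamma(\hat\beta_\lambda)\le\|X^+y\|^2$. As $\sigma\to0$, $X^+y$ tends to the projection of $\beta^*$ on the row space of $X$. Almost surely this space does not contain $\beta^*$. ∎

Thus Theorem 5.2 of [1] applies to no instance, and its conclusion of a finite NSE is false for (3). Since the error stays away from zero, the penalty cannot be linearized at $\beta^*$.

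## 5 The Error Analysis for the Surrogate

In this section and in Appendices B and C, we assume $1\le k<d$, $n\le\delta d$ with $\delta<1$, $\sigma\ge0$ and $s>0$. Constants $c,C>0$ depend only on $\delta$.

### 5.1 From PO to AO

For an error vector $w=\beta-\beta^*$, define

$$N(w)=\sqrt{\|w\|^2+\sigma^2},\qquad \rho(w)=\frac{\|Xw-\sigma\xi\|}{\sqrt n},\qquad r(w)=N(w)-\langle\bar h,w\rangle .$$

**Lemma 5.1.** *Let $W$ be nonempty and compact, with $N\le K$ on $W$. Let $\psi$ be continuous, $\zeta\ge0$ and $a\ge1$. With probability at least $1-2e^{-a}$,*

$$\min_W[(\rho-\zeta)_++\psi]-\mathbb E\min_W[(r-\zeta)_++\psi]\ \ge\ -CK\sqrt{a/n}.$$

*If $W$ and $\psi$ are convex, the left side is at most $CK\sqrt{a/n}$ with the same probability.*

*Proof.* Apply Theorem 3.1 to the matrix $[X,-\xi]$ and the vectors $(w,\sigma)$, with $u$ in the unit ball and the additive term $\sqrt n(\psi(w)-\zeta\|u\|)$. After division by $\sqrt n$, the AO value is

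$$\min_W\Big[\Big(N(w)\frac{\|g\|}{\sqrt n}-\langle\bar h,w\rangle-\frac{\sigma h_0}{\sqrt n}-\zeta\Big)_++\psi(w)\Big],$$

with $h_0$ standard Gaussian. This value is $2K/\sqrt n$-Lipschitz in $(g,h,h_0)$. Its mean is within $CK/\sqrt n$ of the expectation in the statement. Gaussian concentration finishes the proof. ∎

### 5.2 Reduction of AO to Scalar Equations

For $\theta,q>0$, put

$$v(z)=\min\{\theta,(|z|/q-1)_+\},\qquad \eta(z)=\frac z{1+v(z)} .$$

The map $\eta$ fixes $z$ when $|z|\le q$, clips it to magnitude $q$ when $q\le|z|\le(1+\theta)q$, and divides it by $1+\theta$ beyond that. With $z=\beta^*+\tau\bar h$, consider the system

$$\tau^2=\sigma^2+\sum_j\mathbb E(\eta(z_j)-\beta_j^*)^2,\qquad \lambda=\theta\Big(n-\sum_j\mathbb E\eta'(z_j)\Big),\qquad \sum_j\mathbb Ev(z_j)=k\theta . \tag{5}$$

**Lemma 5.2.** *For each $\lambda>0$, system (5) has a unique solution $(\tau,\theta,q)\in(0,\infty)^3$. It satisfies $cs\le\tau\le Cs$ and*

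$$\sqrt{\tau^2-\sigma^2}\ \ge\ (1-\sqrt\delta)\|\beta^*\|-\sigma/\sqrt{1-\delta}. \tag{6}$$

Appendix B proves the lemma. We write $\tau_\lambda$ for this value of $\tau$.

### 5.3 Error Analysis

**Theorem 5.3.** *Let $n\ge C$. With probability at least $1-1/n$, for all $\lambda>0$ and all minimizers $\hat\beta_\lambda$ of (3),*

$$\left|\frac{\sigma^2+\|\hat\beta_\lambda-\beta^*\|^2}{\tau_\lambda^2}-1\right|\le C\Big(\frac{\log n}n\Big)^{1/4} \tag{7}$$

*and*

$$\|(\hat\beta_\lambda)_S\|\le C\,\frac{\sqrt{kn}}d\,s . \tag{8}$$

The proof is in Appendix C.

**Remark 5.4.** For $\sigma>0$, let $\bar D_\sigma=\tau^{-2}\sum_j\mathbb E(\eta(z_j)-\beta_j^*)^2$. The NSE predicted by (7) is $\bar D_\sigma/(1-\bar D_\sigma)$. So the formula of [1] becomes correct, at every noise level, once $\bar D$ is replaced by $\bar D_\sigma$. The theorem also covers any data-driven choice of $\lambda$.

For fixed $\lambda$, limit points of $\hat\beta_\lambda$ as $\sigma\to0$ are minimizers at $\sigma=0$. Hence (7) also gives the error in the order of limits used in [1]. By (6), it is asymptotically at least $(1-\sqrt\delta)^2\|\beta^*\|^2$. By (8), if $k=o(d)$ and $\sigma=O(\|\beta^*\|)$, the surrogate is asymptotically no better than the estimate $0$.

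## 6 The Error Analysis for the Exact Solution

Here $n\to\infty$. The quantities $d\ge n$, $k\ge1$, $\beta^*$, $\sigma>0$ and $\lambda\ge0$ may all depend on $n$. Let $\tilde\beta$ be any solution of (2), and let $\hat m$ be the number of its nonzero entries outside $S$.

### 6.1 Sublinear Sparsity

For $0\le m\le k$, let $B_m$ be the sum of the $m$ smallest values of $(\beta_j^*)^2$ with $j\in S$. Let $R_m=2m\log(d/m)/n$, with $R_0=0$. Define $x_m\in(0,1]$ and $\pi_m$ by

$$\log\frac1{x_m}+t\Big(\frac1{x_m}-1\Big)=R_m,\qquad \pi_m=\frac t{x_m+t}. \tag{9}$$

Finally, set

$$V_m=x_m\big[\sigma^2+B_m+\pi_m(\|\beta^*\|^2-B_m)\big],$$

$$E_m=\big[\sigma^2+B_m+\pi_m^2(\|\beta^*\|^2-B_m)\big]\,\big[1+(1-\pi_m)(1-x_m)\big].$$

These describe a fit that trades the $m$ weakest true features for $m$ false ones. The trade loses signal energy $B_m$, while the false features reduce the cost of the unexplained response by the factor $x_m$. The resulting objective is $nV_m$, and the resulting squared error is $E_m-\sigma^2$.

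**Theorem 6.1.** *Suppose $k=o(n)$ and $k\log(d/k)=O(n)$. Then*

$$\sigma^2+\|\tilde\beta-\beta^*\|^2=(1+o_P(1))\,E_{\hat m},\qquad V_{\hat m}=\min_{0\le m\le k}V_m+o_P(E_0).$$

The proof is in Appendix D. Apart from asymptotic ties in the minimization of $V_m$, the theorem gives a deterministic equivalent for $1+\mathrm{NSE}$. It places no condition on the amplitudes of $\beta^*$.

### 6.2 Linear Sparsity

**Theorem 6.2.** *Suppose $d=O(n)$ and $k/n\to\kappa\in(0,1)$, and put $\nu^2=\sigma^2+t^2\|\beta^*\|^2$. Assume that for each fixed $a$, only $o(n)$ indices $j\in S$ satisfy $|\beta_j^*|\le a\nu/\sqrt n$. Then*

$$\mathrm{NSE}(\tilde\beta)=(1+o_P(1))\left[\frac\kappa{1-\kappa}+\frac{\lambda^2\|\beta^*\|^2}{(1-\kappa)^3n^2\sigma^2}\right].$$

The proof is in Appendix E. In the regime of [1], the exact solution therefore has a low-noise NSE of the form $\bar D/(1-\bar D)$ with $\bar D=\kappa$, provided $\lambda\|\beta^*\|=o(n\sigma)$.

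### 6.3 Dependence of the NSE on the Noise

**Corollary 6.3.** *Let $\lambda=0$, $k=o(n)$ and $R_k\to R\in(0,\infty)$.*

*(a) For every sequence of $k$-sparse signals, $\mathrm{NSE}(\tilde\beta)\le2(e^R-1)+o_P(1)$.*

*(b) Suppose $\beta^*$ has $k$ nonzero entries of equal magnitude, and $\mathrm{snr}=\|\beta^*\|^2/\sigma^2$ is fixed. Then*

$$\mathrm{NSE}(\tilde\beta)\xrightarrow{P}\begin{cases}0,&\mathrm{snr}>e^R-1,\\ (1+\mathrm{snr})(2-e^{-R})-1,&\mathrm{snr}<e^R-1.\end{cases}$$

*Letting $\mathrm{snr}\uparrow e^R-1$ shows that the constant in (a) is sharp.*

*Proof.* Here $x_m=e^{-R_m}$, $E_m=V_m(2/x_m-1)$ and $V_0=E_0=\sigma^2$. Part (a) follows from $V_{\hat m}\le(1+o_P(1))\sigma^2$.

For (b), put $\alpha=m/k$. Since $m\log(k/m)\le k=o(n)$, we have $R_m=R\alpha+o(1)$ uniformly. Thus $V_m/\sigma^2=e^{-R\alpha}(1+\alpha\,\mathrm{snr})+o(1)$. This function of $\alpha$ is strictly log-concave. Its unique minimizer on $[0,1]$ is $0$ in the first case and $1$ in the second. ∎

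The threshold in (b) agrees with the one for binary signals in [17]. For convex constrained least squares, vanishing noise is the worst case for the NSE [7]. Corollary 6.3 shows that this fails for (2), so a small-noise analysis alone cannot establish the reliability of OKRidge.

## 7 Conclusion

The surrogate (3) and the output (2) of OKRidge have different errors. The surrogate follows system (5) at every noise level and retains a positive error without noise. The exact solution follows Theorem 6.1 at sublinear sparsity, and it matches ridge regression on the true support at linear sparsity and low noise.

## A Limitations

All results assume a Gaussian design and Gaussian noise. We do not claim that the exponent $1/4$ in (7) is optimal. For the exact solution at linear sparsity, we treat only low noise. Our results concern the output of a completed run of OKRidge and do not bound its running time.

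## B Proof of Lemma 5.2

Let $\mathcal H$ be the space of square-integrable $\mathbb R^d$-valued functions of $h$. For $b\in\mathcal H$, let $\Gamma(b)$ be the supremum of $\mathbb E\sum_ju_jb_j^2$ over random $u\in[0,1]^d$ with $\mathbb E\sum_ju_j\le k$. Then

$$\max\{\mathbb E\|b_S\|^2,\tfrac kd\|b\|_{\mathcal H}^2\}\le\Gamma(b)\le\|b\|_{\mathcal H}^2.$$

Define

$$\bar N(b)=(\sigma^2+\|b-\beta^*\|_{\mathcal H}^2)^{1/2},\qquad \bar r(b)=\bar N(b)-\mathbb E\langle\bar h,b-\beta^*\rangle,\qquad J=\bar r_+^2+t\Gamma .$$

**The minimizer of $J$.** The functional $J$ is convex, continuous and coercive, so it has a minimizer $b$. If $\bar r(b)\le0$, the first term has zero derivative at $b$. Then $b$ minimizes $\Gamma$, so $b=0$, contradicting $\bar r(0)=s>0$. Hence $\bar r(b)>0$, which also gives $\bar N(b)>0$.

On a segment of minimizers, $\bar r^2$ is affine. Since $\bar r$ is positive and convex there, it is constant, and so $\bar N$ is affine. The vectors $(b-\beta^*,\sigma)$ at the two ends are therefore positively proportional. As $\bar r$ is homogeneous in this vector, they are equal. The minimizer is unique.

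**Equivalence with (5).** For $b$ with $\bar r(b)>0$, set $\tau=\bar N(b)$, $\zeta=\bar r(b)/\tau$, $\theta=t/\zeta$ and $z=\beta^*+\tau\bar h$. The gradient of $\bar r^2$ at $b$ is $2\zeta(b-z)$. Thus $b$ minimizes $J$ exactly when

$$2(z-b)\in\theta\,\partial\Gamma(b).$$

For given $z$ and $\theta$, this inclusion has a unique solution, namely the proximal point.

To find it, choose $q$ by the third equation of (5). Its left side decreases strictly and continuously in $q$ from $d\theta$ to $0$. Put $b_j=\eta(z_j)$ and $u_j=v(z_j)/\theta$. Then $u_j=1$ where $|b_j|>q$, and $u_j=0$ where $|b_j|<q$. So $u$ attains the supremum in $\Gamma(b)$, and $2u\odot b\in\partial\Gamma(b)$. Since $z-b=\theta u\odot b$, this $b$ solves the inclusion.

The relation $\tau=\bar N(b)$ is the first equation of (5). Gaussian integration by parts gives

$$1-\zeta=\frac{\mathbb E\langle\bar h,b\rangle}\tau=\frac1n\sum_j\mathbb E\eta'(z_j), \tag{10}$$

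so $\theta\zeta=t$ is the second equation. Conversely, each solution of (5) produces a minimizer in this way. This proves existence and uniqueness.

**Bounds.** Any $b'$ with $\bar r(b')\le0$ satisfies $\Gamma(b)\le\Gamma(b')$. We use two such points.

First, let $\delta'=n/d$ and $b'=\delta'(\beta^*+\tau'\bar h)$, where $\tau'^2=(1-\delta')\|\beta^*\|^2+\sigma^2/(1-\delta')$. Direct calculation gives $\bar r(b')=0$. Hence

$$\mathbb E\|b_S\|^2\le\|b'\|_{\mathcal H}^2=\delta'\|\beta^*\|^2+\frac{\delta'\sigma^2}{1-\delta'} .$$

The triangle inequality yields (6). Together with $\tau\ge\sigma$, this gives $\tau\ge cs$.

Second, fix $\ell=\ell(\delta)$ with $p:=\mathbb P(|h_1|\le\ell)>\sqrt\delta$. Let $h^\ell$ be $h$ clipped coordinatewise to $[-\ell,\ell]$, so that $\mathbb E\langle h,h^\ell\rangle=pd$. The point

$$b'=\frac s{p-\sqrt\delta}\,\frac{\sqrt n}d\,h^\ell$$

has $\bar r(b')\le0$ and $\Gamma(b')\le Cs^2kn/d^2$. So $\|b\|_{\mathcal H}^2\le(d/k)\Gamma(b)\le Cs^2$, and $\tau\le Cs$. ∎

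## C Proof of Theorem 5.3

### Step 1: an event independent of $\lambda$

With probability at least $1-Ce^{-cn}$, we have $\|y\|\le2s\sqrt n$ and

$$\text{every }y'\in\mathbb R^n\text{ equals }Xf\text{ for some }f\text{ with }\|f\|_\infty\le C\|y'\|/d. \tag{11}$$

Property (11) is a form of Kashin's theorem [22]. To prove it, let $T=\{f\in[-\ell,\ell]^d:\|f\|\le\sqrt d\}$ and apply Theorem 3.1 to $\min_{\|u\|=1}\max_{f\in T}u^\top Xf$. Outside an event of probability $Ce^{-cd}$, we have $h^\ell\in T$, and the AO value is at least

$$\langle h,h^\ell\rangle-\sqrt d\,\|g\|\ge(p-\sqrt\delta)d/2,\qquad g\sim\mathcal N(0,I_n).$$

Hence, with probability at least $1-Ce^{-cd}$, the convex set $XT$ contains the ball of radius $cd$. This is (11).

Call the event of this step $\mathcal K$. On $\mathcal K$, comparison with an interpolator from (11) gives $\gamma(\hat\beta_\lambda)\le Cs^2kn/d^2$ for every $\lambda$. This proves (8), and it also gives $\|\hat\beta_\lambda\|\le Cs$.

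### Step 2: estimates for the scalar model

Fix $\lambda$ and rescale $(\beta^*,\sigma)$ so that $\tau_\lambda=1$. Then $c\le s\le C$. Write

$$b_j=\eta(z_j),\quad v_j=v(z_j),\quad w^\circ=b-\beta^*,\quad N_\circ=N(w^\circ),\quad \zeta=t/\theta\in(0,1].$$

Let $L=\theta\Gamma(b)=\mathbb E\sum_jv_jb_j^2$. Note that $v\odot b=\bar h-w^\circ$ and $\|z\|_{\mathcal H}^2\le Cd/n$.

**Parameters.** We claim that

$$L\le C,\qquad \theta\ge c,\qquad q\sqrt n\le a_0,\qquad \theta(1-\zeta)^2\le\frac{Cd^2}{kn}, \tag{12}$$

for a constant $a_0\ge1$. Each bound uses (10).

- We have $L=\mathbb E\langle\bar h-w^\circ,\beta^*+w^\circ\rangle\le1+\|\beta^*\|$.
- Since $|z_j-b_j|\le\theta|z_j|$, we have $1\ge\mathbb E\langle\bar h,b\rangle\ge(d/n)(1-C\theta)$.
- Since $\sum_j\mathbb P(|z_j|<q)\le n$, Markov's inequality gives $(1-\delta)d\le\|z\|_{\mathcal H}^2/q^2$.
- By Cauchy–Schwarz, $(1-\zeta)^2\le(d/n)\|b\|_{\mathcal H}^2\le d^2L/(kn\theta)$.

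**Fluctuations.** Each of the variables

$$N_\circ-1,\qquad \langle\bar h,w^\circ\rangle-(1-\zeta),\qquad \frac{\sum_jv_j}{k\theta}-1 \tag{13}$$

has $L^2$ norm at most $C/\sqrt n$.

For the first, $N_\circ$ is $n^{-1/2}$-Lipschitz in $h$, and $\mathbb EN_\circ^2=1$.

For the second, write

$$\langle h,w^\circ\rangle=\sum_j\Big(h_jw_j^\circ-\frac{\eta'(z_j)}{\sqrt n}\Big)+\sum_j\frac{\eta'(z_j)}{\sqrt n}.$$

Both sums have independent terms, and $\sum_j\mathbb E\eta'(z_j)^2\le n$. Stein's identity $\mathbb E(h_1f(h_1)-f'(h_1))^2=\mathbb Ef^2+\mathbb Ef'^2$ bounds the variance of the first sum by $2$. The second sum has variance at most $1$.

For the third, let $\omega=\min\{\theta,1/(q\sqrt n)\}$. Boundedness and the Poincaré inequality give $\operatorname{Var}v_j\le\omega^2$. Also $\mathbb Ev_j\ge\omega\,\mathbb P(|h_1|\ge a_0+1)$. So the relative variance of $\sum_jv_j$ is at most $C/d$.

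Now expand $\sum_jv_jb_j^2=\langle\bar h-w^\circ,\beta^*+w^\circ\rangle$. The two terms involving $\beta^*$ are $C/\sqrt n$-Lipschitz in $h$, and (13) controls the other two. Hence

$$\mathbb E\Big|\sum_jv_jb_j^2-L\Big|\le C/\sqrt n. \tag{14}$$

**Curvature.** The following estimate lets us treat $\sigma=0$ and $\lambda\to0$ together:

$$\mathbb EQ\ge c,\qquad Q:=\sigma^2+\sum_j\min\{v_j,1\}(w_j^\circ)^2. \tag{15}$$

Let $c_1=\min\{\theta,1\}$. Then $v_j\ge c_1$ whenever $\sqrt n|z_j|\ge2a_0$. By symmetry, take $\beta_j^*\ge0$.

- If $\sqrt n\beta_j^*\le3a_0$, then on $\{h_j\le-5a_0\}$ we have $v_j\ge c_1$ and $b_j\le0$.
- Otherwise, on $\{-a_0\le h_j\le0\}$ we have $v_j\ge c_1$ and $b_j\le\beta_j^*/(1+c_1)$.

In both cases the $j$th term of $Q$ has mean at least $c(\beta_j^*)^2$. So $\mathbb EQ\ge cs^2$, which proves (15).

### Step 3: an upper bound on the optimal value

Let $\varepsilon=\sqrt{3\log n/n}$ and $\Lambda(w)=\theta\gamma(\beta^*+w)-L$. Choose a constant $K\ge\max\{2,s\}$ such that, on $\mathcal K$, $N(\hat\beta_{\lambda'}-\beta^*)\le K$ for every $\lambda'$.

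By (4) and the identity $\theta(b_j^2-q^2)_+=v_j(b_j^2-q^2)$,

$$\theta\gamma(b)\le\sum_jv_jb_j^2+q^2\Big(k\theta-\sum_jv_j\Big).$$

Also $q^2k\theta\le L$, because $|b_j|\ge q$ whenever $v_j>0$. Hence (13) and (14) give

$$\mathbb E\min_{N(w)\le K}\big[(r(w)-\zeta)_++\Lambda(w)_+\big]\le C/\sqrt n .$$

Here we test with $w=w^\circ$ when $N_\circ\le K$. On the remaining event, which has probability at most $C/n$, we test with $w=-\beta^*$.

By Lemma 5.1, with probability at least $1-2n^{-3}$, some $w$ satisfies $\rho(w)\le\zeta+C\varepsilon$ and $\Lambda(w)\le C\varepsilon$.

Define

$$M_\lambda(y')=\min_\beta\big\{\|y'-X\beta\|^2/\lambda+\gamma(\beta)\big\}.$$

Its square root is a norm in $y'$. On $\mathcal K$, we have $M_\lambda(y')\le\min\{1/\lambda,Ck/d^2\}\|y'\|^2$. It follows that

$$\theta M_\lambda(y')\le C\|y'\|^2/n .$$

For $\zeta\ge1/2$ this uses $\theta/\lambda=1/(n\zeta)$, and for $\zeta<1/2$ it uses (12).

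Moving $y$ by at most $C\varepsilon\sqrt n$ reduces the residual norm at the point $w$ above to at most $\zeta\sqrt n$. The triangle inequality for $\sqrt{M_\lambda}$ then gives

$$\theta M_\lambda(y)\le\zeta+L+C\varepsilon .$$

Call $\beta=\beta^*+w$ a *near-minimizer at $\lambda$* if $N(w)\le K$ and $\|y-X\beta\|^2/\lambda+\gamma(\beta)\le(1+\varepsilon)M_\lambda(y)$. Since $2\rho\le\zeta+\rho^2/\zeta$, every near-minimizer satisfies

$$2\rho(w)+\Lambda(w)\le2\zeta+C\varepsilon,\qquad \theta\gamma(\beta)\le K', \tag{16}$$

for a constant $K'$.

### Step 4: excluding other values of the error

For $\Delta>0$, let

$$W=\{w:\ N(w)\le K,\ \ \theta\gamma(\beta^*+w)\le K',\ \ |N(w)-1|\ge\Delta\}.$$

We may assume $W$ is nonempty. For $w\in W$, write $N=N(w)$, $\underline w=(w,\sigma)$ and $\underline w^\circ=(w^\circ,\sigma)$. Expanding around $b$ and using $v\odot b=\bar h-w^\circ$ gives

$$\begin{aligned}2r(w)+\sum_jv_j(\beta_j^*+w_j)^2={}&\sum_jv_jb_j^2+2\big(N_\circ^2-\langle\bar h,w^\circ\rangle\big)\\&+2\big(N-\langle\underline w^\circ,\underline w\rangle\big)+\sum_jv_j(w_j-w_j^\circ)^2 .\end{aligned} \tag{17}$$

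The first line on the right does not depend on $w$ and has mean $L+2\zeta$. For the second line, use

$$\|\underline w-N\underline w^\circ\|^2=2N\big(N-\langle\underline w^\circ,\underline w\rangle\big)+N^2(N_\circ^2-1),$$

$$(N-1)^2Q\le2\|\underline w-N\underline w^\circ\|^2+2\sum_jv_j(w_j-w_j^\circ)^2 .$$

These show that the second line is at least $\Delta^2Q/(2K)-K|N_\circ^2-1|$.

By (4), the sum on the left of (17) is at most

$$\theta\gamma(\beta^*+w)+K'\Big|\frac{\sum_jv_j}{k\theta}-1\Big|.$$

Therefore (13) and (15) yield

$$\mathbb E\min_W(2r_++\Lambda)\ge2\zeta+c\Delta^2-C/\sqrt n .$$

By Lemma 5.1, with probability at least $1-2n^{-3}$,

$$\min_W(2\rho+\Lambda)\ge2\zeta+c\Delta^2-C\varepsilon.$$

Take $\Delta=C'\sqrt\varepsilon$ with $C'$ large, compare with (16), and undo the rescaling. On $\mathcal K$, outside an event of probability $4n^{-3}$,

$$|N(w)/\tau_\lambda-1|\le C\sqrt\varepsilon\quad\text{for every near-minimizer at }\lambda. \tag{18}$$

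### Step 5: all $\lambda$ at once

Let $\lambda_i=\frac{d^2}{kn}(1+1/n)^i$ for $i\ge0$, stopping at the first value above $nd^2/k$. There are $O(n\log n)$ grid points. With probability at least $1-1/n$, the event $\mathcal K$ occurs and (18) holds at all of them. On this event there are three cases.

- If $\lambda_{i-1}<\lambda\le\lambda_i$, then $M_\lambda(y)\le(1+1/n)M_{\lambda_i}(y)$. So $\hat\beta_\lambda$ is a near-minimizer at $\lambda_i$.
- If $\lambda\le\lambda_0$, use (11) to remove the residual of $\hat\beta_{\lambda_0}$. Cauchy–Schwarz gives $M_\lambda(y)\le(1+Ck\lambda_0/d^2)M_{\lambda_0}(y)=(1+C/n)M_{\lambda_0}(y)$. So $\hat\beta_\lambda$ is a near-minimizer at $\lambda_0$.
- If $\lambda$ lies above the grid, then $\|\hat\beta_\lambda\|^2\le(d/k)\|y\|^2/\lambda\le4s^2/d$.

Thus $N(\hat\beta_\lambda-\beta^*)=(1+O(\sqrt\varepsilon))T_\lambda$ for all $\lambda$, where the deterministic number $T_\lambda$ is some $\tau_{\lambda_i}$ or $s$.

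For each fixed $\lambda$, this event intersects the event on which (18) holds at $\lambda$ itself. Hence the deterministic numbers $T_\lambda$ and $\tau_\lambda$ have ratio $1+O(\sqrt\varepsilon)$. This proves (7). ∎

## D Proof of Theorem 6.1

Passing to subsequences, we may assume that $t\to\infty$ or that $t$ is bounded.

If $t\to\infty$, then $\|\tilde\beta\|^2\le\|y\|^2/\lambda=o_P(s^2)$. Also $x_m,\pi_m\to1$ uniformly in $m$, so all $V_m$ and $E_m$ equal $(1+o(1))s^2$. The theorem follows in this case.

From now on $t$ is bounded. The $R_m$ are bounded too, so $x_m\ge e^{-R_m}\ge c$. Constants may depend on these bounds, and all error terms are uniform in $m$. Put

$$A_m^2=\sigma^2+B_m+\pi_m^2(\|\beta^*\|^2-B_m),\qquad \varphi_m^2=(1-\pi_m)(1-x_m),$$

so that $E_m=A_m^2(1+\varphi_m^2)$. For $a,\varphi\ge0$ and $b>0$, define

$$I(a,b)=a^2+b^2-1-\log b^2,\qquad \Psi(a,b,\varphi)=(1-a\varphi)^2+(b^2+t)\varphi^2 .$$

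**Lemma D.1.** *The minimum of $\Psi$ subject to $I\le R_m$ is $x_m$. It is attained only at*

$$b^2=x_m,\qquad a^2=(1/x_m-1)(x_m+t),\qquad \varphi=\varphi_m.$$

*Moreover, $I\le R_m+o(1)$ implies $\Psi\ge x_m-o(1)$. If in addition $\Psi\le x_m+o(1)$, then $\varphi=\varphi_m+o(1)$.*

*Proof.* The minimum over $\varphi$ is $(b^2+t)/(a^2+b^2+t)$, attained only at $\varphi=a/(a^2+b^2+t)$. Write $x=x_m$. The inequality $\log b^2\le\log x+b^2/x-1$ and (9) give

$$a^2\le R_m+1-b^2+\log b^2\le(1/x-1)(b^2+t).$$

Equality holds throughout exactly when $I=R_m$ and $b^2=x$. This proves the statements about the minimum.

The approximate statements follow by compactness. Indeed, sublevel sets of $I$ are compact in $[0,\infty)\times(0,\infty)$, a bound on $\Psi$ then bounds $\varphi$, and the root of (9) is continuous in $(R_m,t)$. ∎

Let $G=X_{S^c}$. The next two lemmas show that the constraint $I\le R_m$ determines the best fit available from $m$ columns of $G$.

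**Lemma D.2.** *Let $P$ be an orthogonal projection of rank $k+1$, independent of $G$. Uniformly over $1\le m\le k$ and $m$-sparse unit vectors $f$,*

$$I\Big(\frac{\|PGf\|}{\sqrt n},\frac{\|P^\perp Gf\|}{\sqrt n}\Big)\le R_m+o_P(1).$$

*Proof.* For fixed $f$, the two squared norms are independent chi-square variables with $k+1$ and $n'=n-k-1$ degrees of freedom. For fixed $\mu\in(0,1)$, integration and Stirling's formula give

$$\mathbb Ee^{\mu nI/2}=(1-\mu)^{-(1-\mu)n/2}\Big(\frac n{2e}\Big)^{\mu n/2}\frac{\Gamma((n'-\mu n)/2)}{\Gamma(n'/2)}=e^{o(n)},$$

where $\Gamma$ now denotes the gamma function.

Fix a small $\varepsilon>0$ and take an $\varepsilon$-net of the unit sphere on each support of size $m$. These nets contain at most $(ed/m)^m(3/\varepsilon)^m=e^{nR_m/2+o(n)}$ points in total. Choose $\mu$ close to $1$. Markov's inequality and a union bound show that, with probability tending to one, $I\le R_m+\varepsilon$ at all net points and for all $m$.

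On this event, the two arguments of $I$ lie in a fixed compact subset of $[0,\infty)\times(0,\infty)$ at all net points. In particular, each $m$-column submatrix of $G$ has norm at most $C\sqrt n$. Replacing any $f$ by its net point therefore changes $I$ by at most $C\varepsilon$. Let $\varepsilon\downarrow0$. ∎

**Lemma D.3.** *Let $e_0,\dots,e_k\in\mathbb R^n$ be unit vectors independent of $G$. Uniformly over $0\le m\le k$,*

$$\min_{\|f\|_0\le m}\Big\{\Big\|e_m-\frac{Gf}{\sqrt n}\Big\|^2+t\|f\|^2\Big\}\le x_m+o_P(1).$$

*Proof.* The case $m=0$ is trivial. Fix $m\ge1$, condition on $e_m$, and let $(a,b,\varphi_m)$ be the minimizer from Lemma D.1.

*A planted model.* Form $m$ disjoint blocks of $p=\lfloor(d-k)/m\rfloor\ge d/(2m)$ columns. A word $\omega\in[p]^m$ selects one column from each block. Let $g_\omega$ be their sum divided by $\sqrt m$. Let $\mathcal L$ be the density of $\mathcal N(a\sqrt n\,e_m,b^2I_n)$ with respect to $\mathcal N(0,I_n)$, and put

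$$Z=p^{-m}\sum_\omega\mathcal L(g_\omega).$$

Define a law $\mathbb Q$ by drawing $\omega$ uniformly and then tilting the law of $G$ by $\mathcal L(g_\omega)$. Under $\mathbb Q$, the matrix $G$ has density $Z$ with respect to $\mathbb P$. The unselected columns remain independent standard Gaussians.

*The density $Z$ is subexponential.* For a nonempty $T\subset[m]$ with $|T|=\alpha m$, let $g_T$ be the sum of the selected columns in the blocks of $T$, divided by $\sqrt{|T|}$. Under $\mathbb Q$,

$$g_T\sim\mathcal N\big(a\sqrt{\alpha n}\,e_m,\ (1-\alpha+\alpha b^2)I_n\big).$$

Let $\mathcal L_T$ be the density of this law with respect to $\mathcal N(0,I_n)$, evaluated at $g_T$, and let $\mathcal L_\emptyset=1$. Equivalently, $\mathcal L_T$ is the average of $\mathcal L(g_\omega)$ when the selected columns outside $T$ are replaced by fresh standard Gaussians. At most $p^{m-|T|}$ words agree with $\omega$ exactly on $T$. Hence

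$$\mathbb E_{\mathbb Q}[Z\mid\omega\text{ and its columns}]\le\sum_Tp^{-|T|}\mathcal L_T . \tag{19}$$

By concavity of the logarithm,

$$\mathbb E_{\mathbb Q}\log\mathcal L_T=\frac n2\big[\alpha a^2+\alpha(b^2-1)-\log(1-\alpha+\alpha b^2)\big]\le\frac{\alpha nR_m}2\le|T|\log p+k\log2 .$$

Up to an additive constant, $\log\mathcal L_T$ has the form $c'\|g\|^2+c''\sqrt n\langle e_m,g\rangle$, with $g$ standard Gaussian and $c',c''$ bounded. For fixed $\varepsilon\in(0,1)$, it exceeds its mean by $\varepsilon n$ with probability at most $2e^{-c\varepsilon^2n}$. There are only $2^m=e^{o(n)}$ sets $T$. A union bound, (19) and Markov's inequality give $\mathbb Q(Z\le e^{3\varepsilon n})\to1$.

*Return to the original model.* Let

$$Y=\min_\omega\|e_m-\varphi_mg_\omega/\sqrt n\|,\qquad y_0=\big((1-a\varphi_m)^2+b^2\varphi_m^2\big)^{1/2}.$$

The planted word shows that $\mathbb Q(Y\le y_0+\varepsilon)\to1$. Therefore, for large $n$,

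$$\mathbb P(Y\le y_0+\varepsilon)\ge\tfrac12e^{-3\varepsilon n}.$$

Since $\varphi_m\le1$, the variable $Y$ is $n^{-1/2}$-Lipschitz in $G$. Gaussian concentration forces $\mathbb EY\le y_0+\varepsilon+\sqrt{6\varepsilon}+o(1)$. It also gives $\mathbb P(Y>\mathbb EY+\varepsilon)\le e^{-n\varepsilon^2/2}$, which permits a union bound over $m$. Finally, $y_0^2+t\varphi_m^2=x_m$, and $\varepsilon$ is arbitrary. ∎

**Completion of the proof.** Define

$$F(\beta)=\frac{\|y-X\beta\|^2}n+t\|\beta\|^2,\qquad A(\beta)^2=\sigma^2+\|\beta_S-\beta_S^*\|^2,\qquad y_\beta=y-X_S\beta_S.$$

The matrix $[X_S,\xi]$ is independent of $G$ and has $o(n)$ columns. Thus, uniformly in $\beta$,

$$\|y_\beta\|=(1+o_P(1))\sqrt n\,A(\beta).$$

Fix $m$. For $T\subset S$, let $B(T)=\|\beta^*_{S\setminus T}\|^2$, and let $\beta^{(T)}$ equal $(1-\pi_m)\beta^*$ on $T$ and zero elsewhere. If $\beta_S$ is supported on $T$, completing the square gives

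$$x_mA(\beta)^2+t\|\beta_S\|^2=V_m+x_m(1-\pi_m)\big(B(T)-B_m\big)+(x_m+t)\|\beta_S-\beta^{(T)}\|^2 . \tag{20}$$

*Upper bound.* For each $m$, let $T$ index the $k-m$ largest entries of $\beta_S^*$ in magnitude, and take $\beta_S=\beta^{(T)}$. Then $A(\beta)=A_m$. Apply Lemma D.3 with $e_m=y_\beta/\|y_\beta\|$, and set $\beta_{S^c}=\|y_\beta\|f/\sqrt n$. By (20), uniformly in $m$,

$$F(\tilde\beta)\le V_m+o_P(1)A_m^2 . \tag{21}$$

*Lower bound.* Now let $m=\hat m$, $A=A(\tilde\beta)$ and $T=\operatorname{supp}\tilde\beta_S$. Since $|T|\le k-m$, we have $B(T)\ge B_m$.

Let $P$ project on the column space of $[X_S,\xi]$, which contains $y_{\tilde\beta}$. Put $\varphi=\sqrt n\|\tilde\beta_{S^c}\|/\|y_{\tilde\beta}\|$. Let $(a,b)$ be the two arguments of $I$ in Lemma D.2 for the direction of $\tilde\beta_{S^c}$, with $(a,b)=(0,1)$ if $m=0$. Splitting the residual by $P$ gives

$$F(\tilde\beta)\ge\frac{\|y_{\tilde\beta}\|^2}n\Psi(a,b,\varphi)+t\|\tilde\beta_S\|^2.$$

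By (20), it follows that

$$F(\tilde\beta)\ge V_m+c\big(B(T)-B_m\big)+c\|\tilde\beta_S-\beta^{(T)}\|^2+\frac{\|y_{\tilde\beta}\|^2}n(\Psi-x_m)-o_P(1)A^2 . \tag{22}$$

Lemmas D.1 and D.2 give $\Psi-x_m\ge-o_P(1)$.

*The error.* Compare (21) and (22) at $m=\hat m$. Both $B(T)-B_m$ and $\|\tilde\beta_S-\beta^{(T)}\|^2$ are $o_P(1)(A^2+A_m^2)$. Moreover,

$$|A-A(\beta^{(T)})|\le\|\tilde\beta_S-\beta^{(T)}\|,\qquad A(\beta^{(T)})^2=A_m^2+(1-\pi_m^2)\big(B(T)-B_m\big).$$

Hence $A=(1+o_P(1))A_m$. The same comparison now gives $\Psi\le x_m+o_P(1)$, so $\varphi=\varphi_m+o_P(1)$ by Lemma D.1. Therefore

$$\sigma^2+\|\tilde\beta-\beta^*\|^2=A^2+\|\tilde\beta_{S^c}\|^2=(1+o_P(1))E_{\hat m}.$$

*The value of $\hat m$.* From (21) and (22), uniformly in $m$,

$$V_{\hat m}\le V_m+o_P(1)(A_m^2+A_{\hat m}^2). \tag{23}$$

We have $\pi_m\le\pi_0/x_m$ and $\pi_0-x_m\pi_m=(1-x_m)\pi_0\pi_m$. These give $A_m^2\le B_m+CA_0^2$ and $V_m-V_0\ge cB_m-CA_0^2$. So

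$$A_m^2\le C\big(A_0^2+(V_m-V_0)_+\big).$$

Taking $m=0$ in (23) yields $A_{\hat m}^2=O_P(A_0^2)$. Any minimizer $m$ of $V_m$ also has $A_m^2\le CA_0^2$. Applying (23) to that minimizer and using $A_0^2=E_0$ finishes the proof. ∎

## E Proof of Theorem 6.2

Rescale so that $\nu=1$. The assumption forces $\|\beta^*\|\to\infty$, and hence $t\to0$. Let $F$ be as in Appendix D. All bounds below hold with probability tending to one.

**Restricted singular values.** For $2\le j\le n$, an $n\times j$ Gaussian matrix has least singular value at most $c\sqrt n$ with probability at most $(ecn/(n-j+1))^{n-j+1}$ [23, Proposition A.3].

Consider the subspaces spanned by $\beta^*$ and $\lfloor(n+k)/2\rfloor$ coordinate vectors. There are at most $2^d$ of them, and $d=O(n)$. For small enough $c$, a union bound gives

$$\|Xw\|\ge c\sqrt n\,\|w\|\quad\text{on all these subspaces.} \tag{24}$$

**Few features are missed.** Let $\beta=\beta^*+w$ be $k$-sparse with $F(\beta)\le F(\beta^*)$. Since $\sigma\le1$, $t\|\beta^*\|\le1$ and $\|\xi\|\le2\sqrt n$,

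$$\|Xw\|^2/n\le4\|Xw\|/\sqrt n+2\|w\| .$$

By (24), $\|w\|\le C$ and $\|Xw\|\le C\sqrt n$.

For every fixed $a$, the vector $\tilde\beta$ therefore vanishes on at most $o(n)+Cn/a^2$ indices of $S$. Hence $\hat m\le m_n$ for a deterministic sequence $m_n=o(n)$.

**Comparison with the oracle.** Let $\beta^\circ$ minimize $F$ over vectors supported on $S$. The preceding bound also applies to $\beta^\circ$, so its residual $r^\circ$ has norm at most $C\sqrt n$. This residual is independent of $X_{S^c}$.

The gradient of $F$ at $\beta^\circ$ vanishes on $S$, and $\tilde\beta-\beta^\circ$ is $(k+m_n)$-sparse. By (24),

$$0\ge F(\tilde\beta)-F(\beta^\circ)\ge c^2\|\tilde\beta-\beta^\circ\|^2-2\big\langle X_{S^c}^\top r^\circ/n,\ \tilde\beta_{S^c}\big\rangle .$$

Given $r^\circ$, the entries of $X_{S^c}^\top r^\circ/n$ are independent centered Gaussians of variance at most $C/n$. The $m_n$ largest of them in magnitude have squared norm $O_P(m_n\log(ed/m_n)/n)=o_P(1)$. Thus $\|\tilde\beta-\beta^\circ\|=o_P(1)$.

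**The oracle error.** With $\Sigma=X_S^\top X_S/n$,

$$\beta_S^\circ-\beta_S^*=(\Sigma+tI)^{-1}\big(\sigma X_S^\top\xi/n-t\beta_S^*\big).$$

The spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$. It converges to the Marchenko–Pastur law, whose moments of orders $-1$ and $-2$ are $(1-\kappa)^{-1}$ and $(1-\kappa)^{-3}$. Concentration in $\xi$ and rotational invariance of $\Sigma$ give

$$\|\beta^\circ-\beta^*\|^2=\frac{\sigma^2\kappa}{1-\kappa}+\frac{t^2\|\beta^*\|^2}{(1-\kappa)^3}+o_P(1).$$

Since $\nu=1$, the deterministic part is bounded above and away from zero. The theorem follows. ∎
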